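\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{McMillan Theorems for Super-Critical SINR Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} We count the labelled graphs that $n$ devices in $\R^d$ can form under the signal-to-interference-plus-noise ratio (SINR) rule, with path loss $r^{-\ell}$, no fading, and arbitrary positions and powers. If the processing gain is unrestricted, there are $n^{(d+2+o(1))n}$ such graphs. This holds even for identical receivers, although a device then has only $d+1$ parameters. If the gain is at most $K$, with $K$ large, and the threshold may be any function of the receiver's power, the logarithm of the number is $n\log n+(d+1)n\log k+O(n\log\log n)$, where $k=\min\{n,K,K^{d/\ell}\}$. For identical receivers of gain $K$, with $\ell\ge d$ and $K^{d/\ell}\le n$, the coefficient $d+1$ is replaced by $d+1/d+o(1)$. This last result counts the graphs realisable at finite precision: distances and powers lie in $[e^{-B},e^B]$ and the threshold has relative margin $e^{-B}$, where $C\log n\le B=K^{o(1)}$.
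\end{quote}

\medskip
\noindent\textit{Keywords:} super-critical SINR networks, McMillan theorem, entropy, graph enumeration, sign patterns, separators.

\smallskip
\noindent\textit{AMS Subject Classification:} 05C30, 05C62, 94A15, 05C80.

\section{Introduction and Background}

\subsection{Introduction}
A McMillan theorem gives, to exponential order, the number of objects that a model can produce. It is the combinatorial companion of the Shannon--McMillan--Breiman theorem. For a wireless network the objects are the connectivity graphs. Their number fixes both the length of the shortest code that can describe every topology and the largest entropy that any deployment and power control can generate.

The SINR graph was introduced by Dousse, Baccelli and Thiran \cite{DBT}. The size of the space of SINR networks was studied in \cite{SAD} and, for growing mean degree (the super-critical case), by Sakyi-Yeboah, Andam, Asiedu and Doku-Amponsah \cite{SAAD}. At intensity $\lambda$ and link probability of order $a_\lambda$, they state a count of the form $\exp(h\lambda^2a_\lambda)$ and an equipartition property on the scale $\lambda^2a_\lambda\log\lambda$. Their computations treat the links as independent given the positions and powers. Under the SINR rule, however, the positions and powers determine the links, and we shall see that the two models behave very differently. To our knowledge, the number of SINR graphs has not been determined before.

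Much is known when there is no interference. Warren's theorem \cite{Wa} bounds the size of a geometric class by its degrees of freedom \cite{AS}. McDiarmid and M\"uller \cite{MM} showed that there are $n^{2n}e^{O(n)}$ unit disk graphs and $n^{3n}e^{O(n)}$ disk graphs. Sauermann \cite{Sa} proved that a non-degenerate polynomial rule for pairs, with $D$ parameters per vertex, gives $n^{(D+o(1))n}$ graphs. Entropy asymptotics are obtained for hard geometric graphs of fixed range in \cite{VCB}, and for geometric graphs with independent links in \cite{BD}. For the SINR rule, the complexity of the reception map of a single configuration is studied in \cite{KLPP}.

Two features take SINR graphs outside this theory. Every link depends on every device, and a limited processing gain forces the graph to be sparse. In this article we prove three McMillan theorems which deal with these features. The first shows that, with unrestricted gain, interference adds exactly one to the exponent predicted by counting parameters. The second gives the count at every large gain when thresholds may depend on power, as they do in \cite{SAAD}. The third gives the count for identical receivers at finite precision, when $\ell\ge d$ and the gain is what limits the degrees. There interference is worth exactly $1/d$ of a parameter.

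Section~\ref{s:main} states the results. Section~\ref{s:sep} proves the upper bounds of the first two theorems, and Section~\ref{s:low} proves all three lower bounds. The upper bound of the third theorem, which is the hardest part, is in Section~\ref{s:up}. Section~\ref{s:cor} proves the corollaries and Section~\ref{s:end} concludes.

\subsection{Background}
Fix a dimension $d\ge1$ and a path-loss exponent $\ell>0$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $d$ and $\ell$ and may change from line to line. An SINR graph on $[n]=\{1,\dots,n\}$ is obtained as follows.
\begin{itemize}
\item Choose distinct positions $x_i\in\R^d$, powers $\eta_i>0$, a noise level $N_0\ge0$ and functions $\tau,\gamma:(0,\infty)\to(0,\infty)$.
\item Put $I_j=\sum_{i\ne j}\eta_i|x_i-x_j|^{-\ell}$, and say that $j$ \emph{hears} $i$ if
$$\frac{\eta_i|x_i-x_j|^{-\ell}}{N_0+\gamma(\eta_j)I_j}\ge\tau(\eta_j).$$
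\item Link two devices if each hears the other.
\end{itemize}
This is the rule of \cite{SAAD}. We call $1/(\tau\gamma)$ the \emph{processing gain}. For $K\ge1$, let $\G_n(K)$ be the set of graphs on $[n]$ that arise with $\tau\gamma\ge1/K$. Their degrees are at most $K$, so super-critical networks need $K\to\infty$.

The receivers are \emph{identical} if $\tau$ and $\gamma$ are constant. With $K=1/(\tau\gamma)$ and $\nu=N_0/\gamma$, device $j$ then hears $i$ if and only if
\begin{equation}\label{e:id}
K\eta_i|x_i-x_j|^{-\ell}\ge\nu+I_j .
\end{equation}
Let $\HH_n(K)\subset\G_n(K)$ be the set of graphs obtained in this way. Such a configuration has \emph{precision $B$} if
\begin{itemize}
\item all powers and all distances $|x_i-x_j|$ lie in $[e^{-B},e^B]$, and
\item the graph is unchanged when $K$ is multiplied by any factor in $[1-e^{-B},1+e^{-B}]$.
\end{itemize}
Let $\HH_n(K,B)$ be the set of graphs in $\HH_n(K)$ with a realisation of precision $B$. For fixed positions, powers and noise, the second condition fails only on a set of values of $\log K$ of measure $O(n^2e^{-B})$.

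\section{Main Results}\label{s:main}

Theorem~\ref{t:all} counts all SINR networks.

\begin{theorem}\label{t:all}
Let $d\ge1$ and $\ell>0$. As $n\to\infty$, both $\log|\bigcup_K\HH_n(K)|$ and $\log|\bigcup_K\G_n(K)|$ equal
$$(d+2)\,n\log n+O(n\log\log n).$$
\end{theorem}

For $\G_n$ the threshold acts as a free parameter of each device, and the leading term is the one expected from \cite{Sa}. The new point is the statement for $\HH_n$, whose configurations have only $(d+1)n+2$ real parameters.

We now prescribe the gain. Write
$$k=\min\{n,\ K,\ K^{d/\ell}\}.$$
This quantity plays the part of the mean degree $\lambda a_\lambda$ of \cite{SAAD}.

\begin{theorem}\label{t:gain}
Let $d\ge1$ and $\ell>0$. There is a constant $K_0$ such that, as $n\to\infty$, uniformly in $K\ge K_0$,
$$\log|\G_n(K)|=n\log n+(d+1)\,n\log k+O(n\log\log n).$$
\end{theorem}

\begin{theorem}\label{t:id}
Let $\ell\ge d\ge1$. There is a constant $C_0$ such that, if $n\ge3$, $K^{d/\ell}\le n$ and $C_0\log n\le B\le K^{1/C_0}$, then
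$$\log|\HH_n(K,B)|=n\log n+\Big(d+\frac1d\Big)n\log k+O\big(n\sqrt{\log K}+n\log B\big).$$
\end{theorem}

\begin{remark}
Take $d=2$ and $\ell=4$, and let $K\to\infty$ with $K\le n^2$ and $C_0\log n\le B=K^{o(1)}$. Then
$$|\G_n(K)|=n!\,K^{(3/2+o(1))n},\qquad |\HH_n(K,B)|=n!\,K^{(5/4+o(1))n}.$$
\end{remark}

\begin{remark}
Informally, the term $1/d$ arises as follows. A device with $k$ neighbours reveals its interference to relative accuracy $1/k$. Interference varies on the scale of the spacing between devices, which is $k^{-1/d}$ times the length of a link. So one coordinate of each position can be read $k^{1/d}$ times more accurately than the others. The upper bound says that no arrangement of precision $B$, however uneven, does better.
\end{remark}

Each of the three logarithms is also the largest entropy of a random graph in the corresponding class. We record two further consequences for random networks.

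\begin{cor}\label{c:info}
Let $G_\lambda$ be the SINR graph on a Poisson process with intensity $\lambda\pi$, where $\pi$ is a non-atomic probability measure on $\R^d$. Allow any law of the powers, any $N_0,\tau,\gamma$ and any numbering of the points. Let $P_\lambda$ be the law of $G_\lambda$. For every $\eps>0$,
$$\lim_{\lambda\to\infty}\mathbb P\big\{-\log P_\lambda(G_\lambda)\le(d+2+\eps)\lambda\log\lambda\big\}=1 .$$
\end{cor}

\begin{cor}\label{c:sing}
Let a graph on $[n]$ have independent links with probabilities in $[\eps p_n,p_n]$, where $\eps>0$ is fixed, $p_n\le1/2$ and $np_n\to\infty$. With probability tending to one, it is not the SINR graph of any configuration in $\R^d$.
\end{cor}

In particular, when $\lambda a_\lambda\to\infty$, the information in an SINR graph is of smaller order than $\lambda^2a_\lambda\log\lambda$.

\section{Proof of the Upper Bounds in Theorems~\ref{t:all} and~\ref{t:gain} by Sign Patterns and Separators}\label{s:sep}

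\subsection{Sign patterns}
We use the following theorem of Basu, Pollack and Roy \cite{BPR}. Let $Z\subset\R^N$ be a real algebraic set of dimension $D$, defined by polynomials of degree at most $4$. Then $s$ polynomials of degree at most $4$ take at most $\sum_{j\le D}\binom sj4^{j+1}7^{N-1}$ sign vectors in $\{-,0,+\}^s$ on $Z$. If $s\le wN$ and $w\ge1$, then $\binom sj\le w^jN^j/j!$, and so
\begin{equation}\label{e:bpr}
\text{the number of sign vectors on $Z$ is at most }C^Nw^D.
\end{equation}

Throughout, $L=K^{1/\ell}$. For a configuration with $\tau\gamma\ge1/K$, put $a_i=\eta_i^{1/\ell}$ and $b_j^{-\ell}=K\tau(\eta_j)(N_0+\gamma(\eta_j)I_j)$. Then
\begin{equation}\label{e:sys}
\sum_{i\ne j}\Big(\frac{a_ib_j}{|x_i-x_j|}\Big)^\ell\le1\quad\text{for every }j,
\end{equation}
and $j$ hears $i$ exactly when $|x_i-x_j|\le La_ib_j$. Any family $(x_i,a_i,b_i)$ with $a_i,b_i>0$ satisfying \eqref{e:sys} will be called a \emph{system}, and its graph is defined by the same rule. A subfamily of a system is a system.

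Let $F(m)$ be the number of graphs of systems on $[m]$, for the given $K$. The graph is determined by the signs of the polynomials $|x_i-x_j|^2-a_i^2(Lb_j)^2$ in the $(d+2)m$ variables $x_i,a_i,Lb_i$. By \eqref{e:bpr},
\begin{equation}\label{e:war}
F(m)\le(Cm)^{(d+2)m}.
\end{equation}
In these variables the polynomials do not depend on $K$, so the bound holds for all gains together. This is the upper bound in Theorem~\ref{t:all}.

\subsection{Separators}
Put $r_i=a_ib_i$, $\kappa=\min\{d,\ell\}$ and $k_*=L^\kappa$, so that $k=\min\{n,k_*\}$. In any system,
\begin{equation}\label{e:r}
|x_i-x_j|\ge\sqrt{r_ir_j}\ \text{ for all }i\ne j,\qquad |x_i-x_j|\le L\sqrt{r_ir_j}\ \text{ for all links}.
\end{equation}

\begin{lemma}\label{l:pack}
A ball of radius $R$ contains at most $C(1+R/r)^\kappa$ devices with $r_i\ge r$.
\end{lemma}
\begin{proof}
Suppose there are $m\geq 1$ of them. They are $r$-separated, so $m\le C(1+R/r)^d$. Now sum \eqref{e:sys} over these devices and use $(a_ib_j)^\ell+(a_jb_i)^\ell\ge2r^\ell$. This gives $m(m-1)(r/2R)^\ell\le m$, so $m\le1+(2R/r)^\ell$.
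\end{proof}

The next lemma adapts the sphere separators of \cite{MTTV}, by the method of \cite{HP}.

\begin{lemma}\label{l:sep}
There is $c_1>0$ with the following property. For a system on $[m]$ with $m\ge Ck_*$, put $\theta=(k_*/m)^{1/(d+1)}$. Then $[m]=V_1\cup V_2$, where $|V_1|,|V_2|\le(1-c_1)m$, $|V_1\cap V_2|\le C\theta m$, and every link lies within $V_1$ or within $V_2$.
\end{lemma}
\begin{proof}
Choose $c_1\le1/4$ so that a ball can be covered by at most $1/(4c_1)$ balls of a quarter of its radius. Take a smallest closed ball containing at least $2c_1m$ devices, say with centre $0$ and radius $R$. The ball of radius $2R$ then contains at most $m/2$ devices. By averaging, there is $t\in[R,2R]$ for which
$$X_1=\{j:\ \big||x_j|-t\big|\le\theta R\}$$
has at most $2\theta m$ elements. Write $u_j=Lr_j$ and set
$$X_2=\{j:\ u_j\ge\theta R,\ |x_j|\le3R\},\qquad X_3=\{j:\ u_j>R,\ |x_j|\le3\sqrt{Ru_j}\}.$$
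Lemma~\ref{l:pack} gives $|X_2|\le Ck_*\theta^{-d}=C\theta m$.

If $i,j\in X_3$ are distinct and $u_i\le u_j$, then $\sqrt{u_iu_j}/L\le6\sqrt{Ru_j}$ by \eqref{e:r}. Hence all members of $X_3$ but at most one have $u_i\le36L^2R$. For $1\le2^p\le6L$, Lemma~\ref{l:pack} bounds the number of members with $4^pR<u_i\le4^{p+1}R$ by $C(L2^{-p})^\kappa$. Summing over $p$ gives $|X_3|\le Ck_*\le C\theta m$.

Let $X=X_1\cup X_2\cup X_3$. Consider a link $ij$ with $|x_i|\le t<|x_j|$ and $i\notin X_2$. Then $u_i<\theta R$, and the link has length at most $\sqrt{u_iu_j}$. If $u_j<\theta R$, then $i\in X_1$. If $\theta R\le u_j\le R$, then $j\in X_2$. If $u_j>R$, then $j\in X_3$. Thus every link crossing the sphere of radius $t$ meets $X$. For large $m/k_*$ we have $|X|\le c_1m$, and we take $V_1=X\cup\{j:|x_j|\le t\}$ and $V_2=X\cup\{j:|x_j|>t\}$.
\end{proof}

\subsection{The upper bound in Theorem~\ref{t:gain}}
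If $k_*\ge n$, use \eqref{e:war}. Otherwise we count recursively along separators, as in \cite{DN}. Take $K_0$ so that $k_*\ge16$, and put $f(m)=F(m)/m!$.

A graph is determined by $V_1,V_2$ and the two induced subgraphs. There are $m!/((m_1-s)!(m_2-s)!s!)$ pairs $(V_1,V_2)$ with sizes $m_1,m_2$ and overlap $s=m_1+m_2-m$. Therefore $f(m)\le m^{2s+2}f(m_1)f(m_2)$ for some sizes allowed by Lemma~\ref{l:sep}. For $g(m)=\max\{0,m^{-1}\log f(m)\}$ this gives
$$g(m)\le(1+C\theta)\,g(m')+C\theta\log m\qquad\text{for some }m'\le(1-c_1)m .$$
Iterate from $m=n$ until the size is at most $m_0=Ck_*(\log k_*)^{d+1}$. The sizes decrease at least geometrically, so along the way $\sum\theta\le C/\log k_*$ and $\sum\theta\log m\le C$. At the end, \eqref{e:war} gives $g\le(d+1)\log m_0+C$. Hence $g(n)\le(d+1)\log k_*+C\log\log k_*$, as required.

\section{Proof of the Lower Bounds by Probes and Beacons}\label{s:low}

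Let $n$ be large; in Theorem~\ref{t:id} this is ensured by taking $C_0$ large. Put $q=\lceil\log n\rceil$, and let $M$ denote a large constant. We use the coordinates $\alpha_i=\log a_i$ and $\beta_j=\log(Lb_j)$, in which
$$j\text{ hears }i\iff\log|x_i-x_j|\le\alpha_i+\beta_j .$$
Condition \eqref{e:sys} reads $e^{\ell\beta_j}I_j\le K$. For identical receivers, $e^{-\ell\beta_j}=(\nu+I_j)/K$.

\subsection{Probes}
As in \cite{MM,Sa}, a small fraction of the vertices is used to read the parameters of the rest. Fix a small constant $\eps>0$. A \emph{data device} has $|x|\le\eps$ and $|\alpha|,|\beta|\le1/10$. A \emph{probe} has a position $z$ and a threshold $t\in[-1/2,1/2]$. An $\alpha$-probe has $(\alpha,\beta)=(1,t)$ and a $\beta$-probe has $(\alpha,\beta)=(t,1)$.

We use $d+2$ groups of $h$ probes. There is a group of $\alpha$-probes within $\eps$ of each of the unit vectors $-e_1,e_1,\dots,e_d$, and a group of $\beta$-probes within $\eps$ of $e_1$. Between a probe and a data device $(x,\alpha,\beta)$, one of the two hearing conditions always holds. They are therefore linked exactly when
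\begin{equation}\label{e:probe}
\log|x-z|-t\le\alpha\quad(\alpha\text{-probe}),\qquad \log|x-z|-t\le\beta\quad(\beta\text{-probe}).
\end{equation}
Write $\delta=(\log h)/h$.

\begin{lemma}\label{l:read}
For large $h$ and any probe positions, the thresholds can be chosen so that every possible data device is linked to some probe, and its links to the probes determine $(x,\alpha,\beta)$ to within $C\delta$. This remains true if the values $\beta$ of the probes have unknown errors of at most $1/h$.
\end{lemma}
\begin{proof}
Choose the thresholds independently and uniformly. Fix $x$, a group, and an interval in $[-1/4,1/4]$ of length $(d+2)\delta$. The numbers $\log|x-z|-t$ of the group all miss the interval with probability at most $h^{-d-2}$. Take a union bound over a $\delta$-net of points $x$ and $O(1/\delta)$ intervals. We obtain thresholds for which, for every $|x|\le\eps$ and every group, these numbers meet every subinterval of $[-1/5,1/5]$ of length $C\delta$.

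Suppose $(x,\alpha,\beta)$ and $(x',\alpha',\beta')$ have the same links. The group of $\alpha$-probes near a unit vector $e$ contains a probe with $\log|x-z|-t\in[\alpha-C\delta,\alpha-\delta]$. It is linked to the first device, hence to the second. So
$$\log|x'-z|-\log|x-z|\le\alpha'-\alpha+C\delta .$$
A probe with value just above $\alpha+\delta$ gives the reverse inequality, with $-C\delta$. The gradient of $\log|x-z|$ is $-e+O(\eps)$, so
$$|\langle x'-x,e\rangle+\alpha'-\alpha|\le C\delta+C\eps|x'-x|\qquad(e=-e_1,e_1,\dots,e_d).$$
For small $\eps$ these inequalities give $|x'-x|+|\alpha'-\alpha|\le C\delta$. The $\beta$-probes then give $|\beta'-\beta|\le C\delta$ in the same way.
\end{proof}

All three constructions have the following form. A \emph{block} consists of auxiliary devices, including the probes, and of \emph{slots}. A slot is a convex set of parameters for one data device. We place copies of the block far apart, and put any remaining devices, with power $1$, far from everything. A data device is then linked to no probe of another block.

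There will be $n'\ge n-Cn/q$ slots in all, each of volume $V$. Fix the labels of the other devices. A \emph{choice} is a bijection from the $n'$ remaining labels to the slots, together with a point in each slot. Suppose the choices that give any one graph lie in a set of measure at most $V_1^{n'}$. Then at least $n'!\,(V/V_1)^{n'}$ graphs occur. In each case $V/V_1\le n^C$, so the logarithm of their number is at least
\begin{equation}\label{e:vol}
n\log n+n\log(V/V_1)-Cn .
\end{equation}

\subsection{The lower bound in Theorem~\ref{t:gain}}
A system with strict inequality in \eqref{e:sys} has its graph in $\G_n(K)$. Indeed, small increases of the $a_i$ make them distinct without affecting the graph or \eqref{e:sys}. We then take $N_0=0$, $\gamma=1$ and $\tau(\eta_j)=b_j^{-\ell}/(KI_j)\ge1/K$, with $\tau=1$ elsewhere.

Suppose first that $k\le q^{2M}$. The devices $x_i=2^ie_1$, $\alpha_i=\beta_i=\frac i2\log2$ form a path. They satisfy
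$$e^{\ell\beta_j}I_j\le2\sum_{p\ge1}(2^{p/2}-2^{-p/2})^{-\ell}<K_0$$
for a suitable $K_0$. The $n!/2$ labelled paths give the bound.

Otherwise let $h=\lfloor k/q^M\rfloor$. A block has $qh$ slots. In each, $x$ ranges over a cube of side $c(qh)^{-1/d}$ and $(\alpha,\beta)$ over $[-1/10,1/10]^2$. Place the cubes and the probes at mutual distances at least $c(qh)^{-1/d}$. A block has $m\le Cqh\le n/q$ devices, and we use $\lfloor n/m\rfloor$ blocks. The remaining devices get $\beta=0$. By the separation,
$$I_j\le C(m+m^{\ell/d})\log m\le K/q$$
for large $M$, because $k+k^{\ell/d}\le2K$. So \eqref{e:sys} holds strictly.

We have $V=c/(qh)$. By Lemma~\ref{l:read} the graph identifies the block of each data device, and we may take $V_1=(C\delta)^{d+2}$. Thus $V/V_1\ge k^{d+1}q^{-C}$, and \eqref{e:vol} completes the proof of Theorem~\ref{t:gain}.

\subsection{Beacons}
With identical receivers we can no longer choose $\beta$. Instead we make it very sensitive to position. Fix $0<s\le1$ and a unit vector $\omega$. A \emph{cluster} consists of a \emph{beacon}, which is a device of power $Ks^\ell$ at a point $o$, and $q$ slots of parameters $(x,\alpha)$. In the $i$th slot,
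$$\Big|x-o-\Big(1+\frac i{100q}\Big)s\omega\Big|\le\frac s{1000q}.$$
A block has $h\le n$ clusters and the $(d+2)h$ probes. For a data device $v$ with beacon $o_v$, let $KE_v$ be the power it receives from the other data devices, the other beacons and the probes of its block. We shall ensure the following for every choice.
\begin{itemize}
\item[($*$)] Each data device has $E_v\le q^{-2}$ and is at distance at least $cs/q$ from the other data devices, the beacons and the probes. Each probe receives at most $Kq^{-2}$ from the data devices, beacons and other probes of its block. All distances among these devices are at least $n^{-C}$.
\end{itemize}
Define $\beta_v^0$, a continuous function of the choice, by
\begin{equation}\label{e:b0}
e^{-\ell\beta_v^0}=\big(s/|x_v-o_v|\big)^\ell+E_v .
\end{equation}
Then $|\beta^0_v|\le1/20$ for large $n$.

We also have to give each probe its prescribed $\beta$. If it receives the power $Y\le Kq^{-2}$ described in ($*$), add one device of power $\sigma^\ell(Ke^{-\ell\beta}-Y)$ at distance $\sigma=n^{-C'}$ from it. Place the blocks and the remaining devices $n^{C'}$ apart, and allow any noise $\nu\in[0,Kn^{-C'}]$. Given any constant $C''$, a large enough $C'$ makes all the contributions not yet accounted for so small that each probe has its prescribed $\beta$, and each data device has $\beta_v=\beta_v^0$, up to an error $n^{-C''}$. We take this error below all the tolerances used next.

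\begin{lemma}\label{l:beacon}
Assume $(*)$. Suppose two choices use the same bijection and that, for every $v$, the vector $x_v-x_v'$ is parallel to $\omega$, $|\alpha_v-\alpha_v'|\le|x_v-x'_v|$, and the two values of $\beta^0_v$ differ by $O(\delta)$. Then $\Delta:=\max_v|x_v-x_v'|=O(s\delta)$.
\end{lemma}
\begin{proof}
Move linearly from one choice to the other in unit time. Each term of $E_v$ has logarithmic derivative $O(q\Delta/s)$, and $E_v\le q^{-2}$ throughout. So $E_v$ changes by $O(\Delta/(qs))$. For a device attaining the maximum, the first term in \eqref{e:b0} changes by at least $c\Delta/s$, since $x_v-o_v$ is nearly parallel to $\omega$. Hence $c\Delta/s\le C\delta+C\Delta/(qs)$, and $q$ is large.
\end{proof}

\subsection{The lower bound in Theorem~\ref{t:id}}
Take $\omega=e_1$, $s=q^M/L$ and $h=\lfloor c(q^Ms)^{-d}\rfloor$. If $C_0$ is large in terms of $M$, then $q^Ms$ is small and $h$ is large. Put the beacons, within $\eps/2$ of the origin, and the probes at distinct points of $q^Ms\,\mathbb Z^d$. Take the thresholds from Lemma~\ref{l:read}. In each slot, $x$ ranges over a cube of side $cs/q$ and $\alpha$ over $[-1/10,1/10]$. Since $L^d\le n$, a block has at most $n/q$ devices. We use as many blocks as fit.

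A cluster has total power at most $2Ks^\ell=2q^{M\ell}$. As $\ell\ge d$, a sum of $|z|^{-\ell}$ over at most $n$ non-zero lattice points is $O(q(q^Ms)^{-\ell})$. The device's own cluster, the other clusters and the probes therefore give
$$E_v\le C\big(q^{1+\ell-M\ell}+q^{1-M\ell}+q^{-2Md}\big).$$
A probe receives at most $CK(q^{1-2M\ell}+hs^\ell)$, and $hs^\ell\le hs^d\le q^{-Md}$. So ($*$) holds for large $M$.

All distances and powers lie in $[n^{-C},n^C]$. For a given ordered pair, the ratio of the two sides of \eqref{e:id} is within $2e^{-B}$ of $1$ only for a set of allowed $\nu$ of measure at most $n^Ce^{-B}$. Since $B\ge C_0\log n$, every choice has precision $B$ for some allowed $\nu$. We use such a $\nu$.

By Lemma~\ref{l:read}, the graph determines the block of $v$, and determines $(x_v,\alpha_v,\beta_v^0)$ to within $C\delta$. As $\delta\le q^CL^{-d}\le q^Cs$, this leaves at most $q^C$ slots for $v$. Fix the slots, all the $\alpha_v$, and the last $d-1$ coordinates of all the $x_v$. Lemma~\ref{l:beacon} confines each first coordinate to an interval of length $Cs\delta$. By Fubini's theorem we may take $V_1=q^Cs\delta^{d+1}$. Since $V=c(s/q)^d$,
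$$V/V_1\ge q^{-C}L^{d(d+1)-(d-1)}=q^{-C}k^{d+1/d}.$$
Now \eqref{e:vol} and $q\le B$ give the lower bound.

\subsection{The lower bound in Theorem~\ref{t:all}}
To gain a whole parameter we put all the clusters on one line, and let the probes magnify the directions across it. Use a single block with $h=\lfloor n/(q+2d+5)\rfloor$. Put $D=n^{-M}$, $s=D^{3/2}$, $\mathbf1=(1,\dots,1)$ and $\omega=\mathbf1/\sqrt d$. The beacons are at $(jD/h)\mathbf1$ for $1\le j\le h$. A data device has
$$x=u+p\mathbf1,\qquad\alpha=-p,$$
where $u\in[0,cs/q]^d$ and $p$ lies in an interval of length $cs/q$ that depends on the slot. In the coordinates $(u,p)$ we have $V=(cs/q)^{d+1}$. Put the probes within $D^2$ of their unit vectors, at mutual distances at least $D^2/n$.

The other beacons contribute at most $Ch(sh/D)^\ell$ to $E_v$, and a probe receives at most $CKhs^\ell$ from beacons. For large $M$ these are below $q^{-3}$ and $Kq^{-3}$. The data devices and probes deliver a power of at most $n^C$, whatever $K$ is. So ($*$) holds when $K$ is a large power of $n$.

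For a probe near $e$ we have $\log|x-z|=-\langle x,e\rangle+O(D^2)$. By \eqref{e:probe}, the $\alpha$-probes near $e_i$, the $\alpha$-probes near $-e_1$ and the $\beta$-probes compare their thresholds with
$$-u_i+O(D^2),\qquad u_1+2p+O(D^2),\qquad-\beta^0+O(D),$$
respectively. Space these thresholds evenly in $[-s/q,0]$, $[0,3D]$ and $[-1/2,1/2]$. Since $D^2\le s/(qh)$, the graph determines $u$ to within $Cs/(qh)$ and $\beta^0$ to within $C/h$. It also determines $p$ to within $CD/h$, which leaves $O(q)$ slots.

With the slots and all the vectors $u$ fixed, Lemma~\ref{l:beacon} confines each $p$ to an interval of length $Cs\delta$. So we may take $V_1=Cq\,(s/(qh))^ds\delta$, and $V/V_1\ge n^{d+1}q^{-C}$. By \eqref{e:vol}, Theorem~\ref{t:all} follows.

\section{Proof of the Upper Bound in Theorem~\ref{t:id} by Critical Points and Multiscale Coding}\label{s:up}

For $d=1$ the bound follows from Theorem~\ref{t:gain}, so let $d\ge2$. We have $L^d\le n\le e^B$. By taking $C_0$ large, we may assume that $B$ is large and that $L$ exceeds any given fixed power of $B$.

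The plan is to deform a realisation of each graph until it is held in place by at most $(d+1)n$ links at threshold, and then to count these extreme configurations. We first need a cheap description of all distances up to a factor $B^C$.

\subsection{Sketches}
We use randomly shifted dyadic cubes, as in \cite{Ar}. Let $J=\lceil C_2B\rceil$, where $C_2$ is a large constant. A \emph{cube} means a half-open dyadic cube in $[0,2^J)^d$ of side at least $2^{-J}$. There are $O(B)$ sides and $e^{O(B)}$ cubes.

A \emph{layout} is an $n$-tuple of points whose distances lie in $[e^{-2B},e^{2B}]$. A point is \emph{exposed} if, for one of these sides $R$, it is within $R/B^3$ of a wall of the dyadic grid of side $R$. After a uniform translation modulo $2^J\mathbb Z^d$, a point is exposed with probability $O(B^{-2})\le1/B$. So every layout has a translate with at most $n/B$ exposed points. As some point is not exposed, this translate may be taken inside $[0,2^J)^d$. We call such a layout \emph{placed}.

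For a placed layout $x$, let $D_{ij}$ be the side of the smallest cube containing $x_i$ and $x_j$. The \emph{sketch} of $x$ consists of the array $(D_{ij})$, the set of exposed labels, and their cubes of side $2^{-J}$. If $i$ is not exposed, then
\begin{equation}\label{e:D}
D_{ij}/(2B^3)\le|x_i-x_j|\le\sqrt d\,D_{ij}.
\end{equation}
The distance between two exposed points is determined up to a factor $2$. So layouts with the same sketch have the same distances up to the factor $\Lambda=2\sqrt dB^3$.

\begin{lemma}\label{l:sketch}\leavevmode
\begin{itemize}
\item[(i)] Let $U\subset[n]$ and let $Q_v$, $v\in U$, be distinct cubes. The placed layouts with $x_v\in Q_v$ for all $v\in U$ have at most $B^{Cn}n^{n-|U|}$ sketches.
\item[(ii)] Let $y$ be a layout. The placed layouts whose distances agree with those of $y$ up to a factor $2\Lambda^2$ have at most $B^{Cn}$ sketches.
\end{itemize}
\end{lemma}
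\begin{proof}
The exposed labels and their cubes can be chosen in $C^n$ ways. Given an order of the labels, call an earlier label $u$ minimising $D_{uv}$ a \emph{parent} of $v$. Since $D$ is an ultrametric, $D_{u'v}=\max\{D_{uv},D_{uu'}\}$ for every other earlier $u'$. So the entries between $v$ and the earlier labels are specified by a parent $u$ and one of $O(B)$ values of $D_{uv}$.

(i) Order $U$ by increasing side of $Q_v$, and put the other labels last. Each of the latter has at most $n$ possible parents. For $v\in U$, let $m_v$ be the number of earlier $u$ with $Q_u\subset Q_v$. If $m_v=0$, the earlier cubes are disjoint from $Q_v$, and the cubes determine the entries $D_{uv}$. Otherwise a parent is among these $m_v$ labels. The cubes are distinct and each has $O(B)$ ancestors, so $\sum m_v\le CBn$. By the inequality of the means, $\prod(1+m_v)\le(CB)^n$.

(ii) Order the labels so that each $y_v$ maximises, among the remaining points, the distance $\sigma_v$ to the earlier points. The earlier points are then $\sigma_v$-separated. If $v$ is not exposed and $u$ is a parent, \eqref{e:D} gives $|x_u-x_v|\le\Lambda|x_{u'}-x_v|$ for all earlier $u'$. Hence $|y_u-y_v|\le4\Lambda^5\sigma_v$, which leaves $B^C$ possible parents. The parents of the exposed labels can be chosen in at most $n^{n/B}\le e^n$ ways.
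\end{proof}

\subsection{Reduction to links at threshold}
For numbers $\eps_{ij}\in(0,e^{-5B})$, to be chosen, put
$$F_{ij}(y,a,b)=|y_i-y_j|^2-L^2a_i^2b_j^2-\eps_{ij}\qquad(i\ne j).$$
Let $S$ be a set of ordered pairs of distinct labels. A \emph{witness} for $S$ is a placed layout $y$ with positive numbers $a_i,b_i$ such that, with $r_i=a_ib_i$,
\begin{itemize}
\item[(W1)] $e^{-C_1B}\le r_i\le e^{C_1B}$ and $|y_i-y_j|\ge\frac12\sqrt{r_ir_j}$ for all $i\ne j$;
\item[(W2)] $F_{ij}=0$ and $|y_i-y_j|\le2L\sqrt{r_ir_j}$ for all $(i,j)\in S$.
\end{itemize}
Here $C_1$ is a large constant, fixed before $C_2$. Let $\W$ be the set of pairs consisting of a set $S$ with $|S|\le(d+1)n$ and the sketch of a witness for $S$.

\begin{lemma}\label{l:wit}
For almost every choice of the $\eps_{ij}$, the following hold.
\begin{itemize}
\item[(i)] If all pairs in $S$ have both ends in $U\subset[n]$, the set $\{F_e=0\text{ for }e\in S\}\subset\R^{(d+2)|U|}$ is empty or has dimension $(d+2)|U|-|S|$.
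\item[(ii)] $|\HH_n(K,B)|\le1+B^{Cn}|\W|$.
\end{itemize}
\end{lemma}

The proof combines the critical point method behind \cite{Wa} with local polynomial approximation, in the spirit of \cite{YC}.

\begin{proof}
Part (i) follows from Sard's theorem. For (ii), consider configurations of precision $B$ with at least one link. They have $\nu\le e^{CB}$ and $I_j\ge e^{-(1+\ell)B}$.

\emph{Charts.} Round $\nu$ down to a multiple $\nu_0$ of $e^{-(4+\ell)B}$, and each $a_i$ down to a power of two $a_i^0$. The \emph{chart} of a configuration consists of $\nu_0$, the $a_i^0$, and the sketch of a placed translate. There are at most $B^{Cn}$ charts for each sketch. Fix a chart, and the positions $x^0$ of one configuration in it.

We work in the $N=(d+1)n-d$ variables $z=(x,a)$ with $x_1=0$. Consider the polynomials $|x_i-x_j|^2/|x_i^0-x_j^0|^2$ and $a_i/a_i^0$, at most $n^2$ in number. For configurations in the chart, their values lie in $[\Lambda^{-2},\Lambda^2]$. Let $\phi$ map this interval affinely onto $[-1,1]$. Put $P=\sum\phi(u)^{2p}$, where $u$ runs over these polynomials and $p=\lceil C\Lambda^4B\rceil$. For $\eps_0\in(n^2,n^2+1)$, the set $\Omega=\{P\le\eps_0\}$ contains the configurations of the chart. Outside $[\Lambda^{-2}/2,2\Lambda^2]$ we have $|\phi|\ge1+\Lambda^{-4}$, so on $\Omega$ every $u$ stays in this larger interval. In particular $\Omega$ is compact.

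\emph{Approximation.} Fix a real $\mu$, and let $1<\Gamma\le B^C$. The Taylor series of $t^\mu$ about $\Gamma t_0$ converges on $[t_0,\Gamma t_0]$ at the geometric rate $1-1/\Gamma$, up to polynomial factors. So a truncation of degree $B^{O(1)}$ has relative error at most $e^{-4B}$. Apply this to the inner powers and then to the outer power in
$$b_j(z)=\Big(\nu_0+\sum_{i\ne j}a_i^\ell\,\big(|x_i-x_j|^2\big)^{-\ell/2}\Big)^{-1/\ell}.$$
On $\Omega$ each argument ranges over an interval whose endpoints have ratio at most $B^C$. We obtain polynomials $\tilde b_j$ of degree at most $B^C$, independent of $\eps_0$, with $|\tilde b_j/b_j-1|\le e^{-3B}$ on $\Omega$. Put
$$f_{ij}(z)=F_{ij}\big(x,a,\tilde b(z)\big),\qquad g_{ij}=\max\{f_{ij},f_{ji}\}.$$
At a configuration of precision $B$ in the chart, the rounding of $\nu$, the approximation and $\eps_{ij}$ each cause a relative error $O(e^{-3B})$. This is less than the margin. So $g_{ij}<0$ on the links of the configuration and $g_{ij}>0$ on its non-links.

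\emph{Critical points.} There are finitely many charts. By Sard's theorem, for almost all $\eps_{ij}$ and $\eps_0$, in every chart, every subfamily of the polynomials $f_{ij}$ and $P-\eps_0$ has independent gradients on its common zero set. A generic linear form $\psi$ has only non-degenerate critical points on each of these manifolds. They are non-singular solutions of the Lagrange equations, a square system of at most $2N$ equations of degree at most $B^C$. By B\'ezout's theorem, each manifold carries at most $B^{Cn}$ of them.

Let $G$ be the graph of a configuration in the chart. Let $z$ minimise $\psi$ on the non-empty compact set
$$\Omega_G=\{z\in\Omega:\ g_{ij}\le0\text{ on the links of }G,\ \ g_{ij}\ge0\text{ on its non-links}\}.$$
Put $S=\{(i,j):f_{ij}(z)=g_{ij}(z)=0\}$. Consider the manifold $\{f_e=0\text{ for }e\in S\}$, intersected with $\{P=\eps_0\}$ if $P(z)=\eps_0$. On this manifold, near $z$, each $g_{ij}$ that vanishes at $z$ stays zero, and the others keep their signs. So the manifold lies locally in $\Omega_G$, and $z$ is a critical point of $\psi$ on it. Independence of the gradients gives $|S|\le N$. The point $z$ and at most $|S|$ further bits determine $G$. Hence a given chart and a given $S$ account for at most $B^{Cn}$ graphs.

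\emph{The witness.} Write $z=(y,a)$ and $b=\tilde b(z)$, and translate $y$ so that it is placed. The inequalities $a_ib_j(z)\le|y_i-y_j|$ and the bounds valid on $\Omega$ give (W1). For $(i,j)\in S$ we have $f_{ij}=0$, $f_{ji}\le0$ and $\eps_{ij},\eps_{ji}\le|y_i-y_j|^2/2$, which gives (W2). Finally, any fixed layout with the sketch of $y$ has the distances of $x^0$ up to a factor $2\Lambda^2$. By Lemma~\ref{l:sketch}(ii), the sketch of $y$ leaves at most $B^{Cn}$ possible charts. This proves (ii).
\end{proof}

\subsection{Counting the witnesses}
Let $w$ be the least power of two with $w\ge Be^{\sqrt{\log L}}$. Since $L^{d^2+1}=k^{d+1/d}$, the upper bound in Theorem~\ref{t:id} follows from Lemma~\ref{l:wit} and the next lemma.

\begin{lemma}\label{l:count}
With the $\eps_{ij}$ of Lemma~\ref{l:wit}, $|\W|\le w^{Cn}\,n^nL^{(d^2+1)n}$.
\end{lemma}
\begin{proof}
Take a set $S$ with $|S|\le(d+1)n$ and a witness $(y,a,b)$. We describe $S$ and the sketch of $y$ in steps, bounding the number of possibilities at each step given the earlier ones. The pairs are named from coarse to fine. Each pair, once named, lowers the cost of all later refinements of the positions.

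\emph{Scales.} Let $\rho_i$ be the power of two with $\rho_i\le r_i/(4\sqrt d)<2\rho_i$. By (W1), points with the same value $\rho$ are at least $2\sqrt d\,\rho$ apart. For $e\in S$, call its ends the \emph{tail} $i$ and the \emph{head} $j$, chosen so that $\rho_i\le\rho_j$. Let $R_e$ be the least power of two with $R_e\ge16\sqrt d\,L\sqrt{\rho_i\rho_j}$, and put $X_e=R_e/\rho_j$. Using (W2),
\begin{equation}\label{e:X}
|y_i-y_j|\le R_e,\qquad X_e\le CL,\qquad R_e/\rho_i\le CL^2/X_e .
\end{equation}
The number of candidates for the head is measured by
$$h_e=\#\{j':\ \rho_{j'}=\rho_j,\ |y_{j'}-y_i|\le\Lambda^2R_e\}.$$
If $h_e\ge2$, the separation gives $\Lambda^2X_e\ge1$ and $h_e\le C(\Lambda^2X_e)^d$. So there is a fixed power $A$ of $B$ such that $h_e\le A\min\{L,X_e\}^d$ whenever $h_e\ge2$.

Call $e$ \emph{light} if $h_e<AL^{d-1}$, and \emph{heavy} otherwise. For heavy $e$, let $T_e$ be the largest of $1,w,w^2,\dots$ with $AT_eL^{d-1}\le h_e$. Then $T_eL^{d-1}\le\min\{L,X_e\}^d$, and so $T_e\le\min\{L,X_e\}$. Together with \eqref{e:X} this shows that, for either end $v$ of $e$,
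\begin{equation}\label{e:T}
T_e\rho_v\le R_e,\qquad h_e\le Aw\,T_eL^{d-1},\qquad(R_e/\rho_v)^d\le CL^{d+1}/T_e .
\end{equation}
Let $U$ be the set of ends of heavy pairs. For $v\in U$, let $T_v$ be the largest $T_e$ over the heavy pairs at $v$, and let $R_v=R_e$ for one pair attaining it. For a power $T\le T_v$ of $w$, let $Q_v(T)$ be the cube of side $T\rho_v$ containing $y_v$. All these sides lie in $[2^{-J},2^J]$ if $C_2$ is large.

\emph{Step 1: bookkeeping.} Record all $\rho_v$, the set $U$, all $T_v$ and $R_v$, and the number of pairs with each tail. For each pair record its orientation, the value $\rho$ of its head, and either $T_e$ or the fact that it is light. There are at most $B^{Cn}$ possibilities. Of $S$, only the labels of the heads remain unknown.

For a cube $Q$ of side $R$, let $N(Q)$ be the number of points within $2\Lambda^2R$ of $Q$. The sum of $N(Q)$ over all cubes is at most $B^Cn$. Record the cubes with $N(Q)\ge L^{d-1}$, and their values $N(Q)$. As $d\ge2$, there are at most $B^Cn/L$ such cubes. So this record has at most $\exp(B^Cn/L)\le e^n$ possibilities.

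\emph{Step 2: starting cubes.} Let $v\in U$. The cube $Q$ of side $R_v$ containing $y_v$ has $N(Q)\ge T_vL^{d-1}$. It is therefore one of at most $B^Cn/(T_vL^{d-1})$ recorded cubes. By \eqref{e:T}, it has at most $CL^{d+1}/T_v^{d+1}$ subcubes of side $T_v\rho_v$. So the cubes $Q_v(T_v)$ can be specified in at most
\begin{equation}\label{e:c1}
B^{Cn}\prod_{v\in U}\frac{nL^2}{T_v^{\,d+2}}
\end{equation}
ways.

\emph{Step 3: heavy pairs and refinement.} Let $T$ decrease through the powers of $w$ in $[1,L]$. Put
$$U_T=\{v\in U:T_v\ge T\},\qquad S_T=\{e\text{ heavy}:T_e\ge T\}.$$
At the start of stage $T$ we know $Q_v(T)$ for all $v\in U_T$, from Step 2 or from the previous stage.

We first name the head of each pair $e$ with $T_e=T$. Let $i$ be its tail. The head is among the $j'\in U_T$ that have the recorded value of $\rho$ and whose cube $Q_{j'}(T)$ is within $R_e$ of $Q_i(T)$. This list is known. By \eqref{e:T}, both cubes have side at most $R_e$, so each member satisfies $|y_{j'}-y_i|\le(1+2\sqrt d)R_e$. The list thus has at most $h_e$ members. Over all stages, the heads have at most
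\begin{equation}\label{e:c2}
\prod_{e\text{ heavy}}Aw\,T_eL^{d-1}
\end{equation}
possibilities.

Now $S_T$ is known. If $T>1$, cut each $Q_v(T)$, $v\in U_T$, into $w^d$ cubes by at most $dw$ hyperplanes. The restriction of the witness to $U_T$ lies on the known algebraic set $\{F_e=0\text{ for }e\in S_T\}$. By Lemma~\ref{l:wit}(i) and \eqref{e:bpr}, the cubes $Q_v(T/w)$ have at most $C^nw^{(d+2)|U_T|-|S_T|}$ possibilities. There are at most $\log L/\log w\le\log w$ such refinements. A label $v$ takes part in $\log_wT_v$ of them and a pair $e$ in $\log_wT_e$. Altogether they have at most
\begin{equation}\label{e:c3}
w^{Cn}\prod_{v\in U}T_v^{\,d+2}\prod_{e\text{ heavy}}T_e^{-1}
\end{equation}
possibilities.

\emph{Step 4: the sketch and the light pairs.} The cubes $Q_v(1)$ have sides $\rho_v$, so they are distinct by the separation. By Lemma~\ref{l:sketch}(i), the sketch has at most $B^{Cn}n^{n-|U|}$ possibilities. Fix a reference layout with this sketch. The head of a light pair $e$ is among the labels that have the recorded value of $\rho$ and lie within $\Lambda R_e$ of the tail in the reference layout. There are at most $h_e<AL^{d-1}$ of these.

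Multiply the bounds. All the factors $T_v$ and $T_e$ in \eqref{e:c1}, \eqref{e:c2} and \eqref{e:c3} cancel. For each record of Step 1, the number of possibilities is at most
$$w^{Cn}\,(nL^2)^{|U|}\,n^{n-|U|}\,L^{(d-1)|S|}\le w^{Cn}\,n^n\,L^{2n+(d-1)(d+1)n}.$$
Summing over the $B^{Cn}$ records proves the lemma, and with it Theorem~\ref{t:id}.
\end{proof}

\section{Proof of Corollary~\ref{c:info} and Corollary~\ref{c:sing}}\label{s:cor}

\noindent{\bf Proof of Corollary~\ref{c:info}.} With probability tending to one there are at most $m=\lceil\lambda+\lambda^{2/3}\rceil$ points. By \eqref{e:war}, the number of SINR graphs with at most $m$ vertices is at most $Y=(Cm)^{(d+2)m}$. Those with probability below $1/(\lambda Y)$ have total probability at most $1/\lambda$. Finally, $\log(\lambda Y)=(d+2+o(1))\lambda\log\lambda$. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{c:sing}.} By Chebyshev's inequality, with probability tending to one the graph has at least $m=\eps n^2p_n/4$ links. Any one such graph has probability at most $p_n^m$. Considering separately $p_n\le n^{-1/2}$ and $p_n>n^{-1/2}$, we see that $np_n\log(1/p_n)/\log n\to\infty$. Hence $(Cn)^{(d+2)n}p_n^m\to0$. The claim follows from \eqref{e:war}, which holds for all gains together. \qed

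\section{Conclusion}\label{s:end}
We have determined the growth exponent of the space of SINR networks in three settings: unrestricted gain, prescribed gain with power-dependent thresholds, and identical receivers at finite precision with $\ell\ge d$ and $K^{d/\ell}\le n$. In each setting the information is governed by the number of devices and the logarithm of the degree scale $k$, and not by the number of links. For identical receivers, interference adds one parameter per device when the gain is unrestricted, and $1/d$ of a parameter in the setting of Theorem~\ref{t:id}.

Two questions remain open. For $d\ge2$, we have not shown that the precision condition can be removed from the upper bound in Theorem~\ref{t:id}. Without it, in the same range of $n$ and $K$, our results place the coefficient of $n\log k$ between $d+1/d$ and $d+1$. We have also not determined this coefficient for identical receivers of prescribed gain when $\ell<d$.

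\end{document}
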